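# Stochastic ADMM with a Geometric Feasibility Rate for Nonsmooth Composite Convex Optimization in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Song, Wang and Yang recently gave a stochastic alternating direction method of multipliers (ADMM) whose expected functional error and feasibility violation are $O(1/K^2)$ for strongly convex problems and $O(1/K)$ for general convex problems. We improve both estimates, with the same batch sizes and a constant multiple of the work. For a bounded admissible set and under the standard constraint qualification, the feasibility violation of our method is $O(2^{-K/(6\gamma)})$ on every sample path, where $\gamma$ is a regularity constant that need not be known. At the same time the functional error is $o(1/K^2)$, respectively $o(1/K)$, in mean and almost surely. The nonsmooth term is only assumed to be proper, convex and lower semicontinuous. If merely a saddle point exists, both errors have the little-o rates. Lower bounds show that these rates are sharp, up to the absolute constant in the exponent. A large-deviation bound is derived for an elliptic control problem with random coefficients.

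## 1. Introduction

This paper concerns the problem
$$
\min_{u\in U_{ad}} f(u)+g(u),\qquad f(u)=\mathbb E[F(u,\xi)]. \tag{1.1}
$$
Here $U_{ad}$ is a nonempty closed convex subset of a real separable Hilbert space $U$, the functional $f$ is smooth and $\alpha$-strongly convex with $\alpha\ge0$, and $g:U\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. One can sample gradients $\nabla F(u,\xi)$, compute the projection $P$ onto $U_{ad}$, and evaluate $g$ and its proximal map. The proximal map of $g$ restricted to $U_{ad}$ is not available. Optimal control of partial differential equations (PDEs) with random coefficients is a typical source of such problems.

### 1.1. Motivation

ADMM separates $g$ from $U_{ad}$ by writing (1.1) as
$$
\min_{u\in U_{ad},\,z\in U}\ \Phi(u,z):=f(u)+g(z)\quad\text{subject to}\quad u=z. \tag{1.2}
$$
Let $\Phi^*$ be the optimal value. Throughout, $r=2$ if $\alpha>0$, and $r=1$ if $\alpha=0$. The method of Deng, Song, Wang and Yang [8] draws $m_k$ samples at iteration $k$, where
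$$
\sum_{k\ge1}1/m_k<\infty. \tag{1.3}
$$
Their main results [8, Theorems 2.7 and 2.8] are the nonergodic estimates
$$
\mathbb E[\Phi(u_K,z_K)-\Phi^*]\le CK^{-r},\qquad \mathbb E\|u_K-z_K\|\le CK^{-r}. \tag{1.4}
$$
For $r=2$ the constant involves the diameter of $U_{ad}$.

The two errors in (1.4) have different origins. The first is limited by sampling, whereas the constraint $u=z$ contains no randomness. The constraint may also be needed to much higher accuracy, since $g(u_K)$ can be infinite and $z_K$ can be inadmissible. Yet to guarantee a violation below $\delta$, (1.3) and (1.4) require at least of the order of $\delta^{-1/r}$ iterations and $\delta^{-2/r}$ samples.

The analysis in [8] appeals to the standard constraint qualification, without writing it out, and uses it only to obtain a multiplier. We take it in the usual Hilbert space form [3]:
$$
\operatorname{cone}(U_{ad}-\operatorname{dom}g)\ \text{ is a closed linear subspace of }U. \tag{CQ}
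$$
This covers the interior point conditions and, in finite dimensions, the relative interior condition. We show that (CQ) allows a geometric feasibility rate.

### 1.2. Algorithmic framework

The method has two parts. The first is a linearized ADMM that is pulled toward an anchor.

**Algorithm 1 (anchored stochastic ADMM).** Choose $u_0=z_0=v_0\in U_{ad}$, $\lambda_0\in U$ and $\rho,\eta>0$, with $7(\rho+\eta)\le\alpha$ if $\alpha>0$. Put
$$
a_k=k^r,\qquad A_k=\sum_{i=1}^ka_i,\qquad \rho_k=\rho k^{r-1},\qquad \eta_k=\eta k^{r-1}.
$$
For $k=1,2,\dots$, given an anchor $(\chi_k,\pi_k)\in U_{ad}\times U$, do the following.

1. Set $\hat\lambda_k=(1-\frac1k)\lambda_{k-1}+\frac1k\pi_k$. Set $\hat v_k=v_{k-1}$ if $r=2$, and $\hat v_k=(1-\frac1k)v_{k-1}+\frac1k\chi_k$ if $r=1$.
2. Let $G_k$ be the mean of $m_k$ fresh independent samples of $\nabla F(w_k,\xi)$, where $w_k=(A_{k-1}u_{k-1}+a_k\hat v_k)/A_k$.
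3. Update
$$
\begin{aligned}
s_k&=\arg\min_{z\in U}\Big\{g(z)+\langle\hat\lambda_k,z\rangle+\tfrac{\rho_k}2\|z-\hat v_k\|^2\Big\},\\
v_k&=\arg\min_{u\in U_{ad}}\Big\{\langle G_k-\hat\lambda_k,u\rangle+\tfrac\alpha2\|u-w_k\|^2+\tfrac{\rho_k}2\|u-s_k\|^2+\tfrac{\eta_k}2\|u-\hat v_k\|^2\Big\},\\
\lambda_k&=\hat\lambda_k-\rho_k(v_k-s_k),\\
(u_k,z_k)&=\big(A_{k-1}(u_{k-1},z_{k-1})+a_k(v_k,s_k)\big)/A_k.
\end{aligned}
$$

Two copies run side by side from the same initial point. The *pilot run*, marked by primes, has the constant anchor $(u_0,\lambda_0)$. The *main run* has the anchor $(\chi_k,\pi_k)=(v'_{k-1},\lambda'_{k-1})$.

The second part uses no samples and no information about $f$. Write
$$
d(z)=\|z-Pz\|,\qquad \Psi_t(z)=g(z)+\frac{d(z)^2}{2t}.
$$
Let $\theta_0=0$, and define $\theta_n\ge1$ by $\theta_n^2-\theta_n=\theta_{n-1}^2$. Then $(n+1)/2\le\theta_n\le n$ for $n\ge1$.

**Algorithm 2 (feasibility restoration).** The input is a pair $(u,z)\in U_{ad}\times\operatorname{dom}g$ and a budget $K$. If $u=z$, return this pair. Otherwise put $t_0=\min\{1,\|u-z\|\}$ and $z^0=\operatorname{prox}_{t_0g}(u)$, and perform stages $j=1,2,\dots$ as follows.

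1. Set $t_j=4^{-j}t_0$ and $x_0=p_0=z^{j-1}$.
2. For $n=1,2,\dots$, take the inner step
$$
y_n=(1-\theta_n^{-1})x_{n-1}+\theta_n^{-1}p_{n-1},\quad x_n=\operatorname{prox}_{t_jg}(Py_n),\quad p_n=x_{n-1}+\theta_n(x_n-x_{n-1}).
$$
3. End the stage, with $z^j=x_n$, at the first $n$ for which
$$
\Psi_{t_j}(x_n)\le\Psi_{t_{j-1}}(z^{j-1})+n^2\,2^{-j}t_0. \tag{1.5}
$$

After $K$ inner steps in total, return $(\tilde u,\tilde z)=(Pz^J,z^J)$, where $J\ge0$ is the number of completed stages.

We denote by $(\tilde u_K,\tilde z_K)$ the output of Algorithm 2 with budget $K$, applied to the pair $(u_K,z_K)$ of the main run. It costs $2\sum_{k\le K}m_k$ stochastic gradients and $O(K)$ projections, proximal maps and values of $g$.

### 1.3. Related works

The rates (1.4) are stochastic counterparts of the nonergodic rates of Li and Lin [14] and Sabach and Teboulle [21]. Accelerated linearized ADMM and stochastic primal-dual methods with optimal worst-case bounds appear in [18, 6, 25], and lower bounds for separate proximal oracles in [24, 14]. The guarantees of these methods are polynomial in $K$. Faster rates are known under additional structure, such as a strongly convex dual problem [7], which (CQ) does not provide.

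Little-o rates are known for deterministic accelerated ADMM in the general convex case [22], and for deterministic accelerated augmented Lagrangian methods [10]. Asymptotic upper and lower bounds for gradient oracles are studied in [11].

Algorithm 1 combines the acceleration of [18] with Halpern's anchoring [9]. Anchoring was used for stochastic problems in [17, 1], and vanishing Tikhonov regularization gives strong convergence of stochastic gradient descent in [12]. Anchoring a second run at the first is a dynamic form of iterated Tikhonov regularization [13].

The closest results on feasibility are the linear convergence of alternating projections under linear regularity [2], its acceleration by restarts [15], and the methods of Chakraborty and Nedić [5]. The latter obtain geometrically decaying infeasibility for a real-valued objective and functional constraints that satisfy an error bound. In those settings a small move toward feasibility changes the objective only slightly. Likewise, if $g$ is Lipschitz on $U$, one can simply replace $z_K$ by $u_K$.

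For a general $g$, however, an arbitrarily small move can increase the objective without bound, and the projection onto $\operatorname{dom}g$ need not exist. Algorithm 2 addresses this difficulty. Its inner steps are those of FISTA [4], and accelerated quadratic penalty schemes were analyzed, with polynomial rates, in [23]. What is added here is the test (1.5), together with the proof that the penalty can be quadrupled every $O(\gamma)$ steps while the functional error stays of the order of the input error.

### 1.4. Our goals

Our first aim is to prove the following rates under the batch condition (1.3); see Theorems 2.9 and 2.10.

| Result | Functional error | Feasibility violation |
|---|---|---|
| [8] | $O(K^{-r})$ in mean | $O(K^{-r})$ in mean |
| $(u_K,z_K)$, if a saddle point exists | $o(K^{-r})$ in mean and a.s. | $o(K^{-r})$ in mean and a.s. |
| $(\tilde u_K,\tilde z_K)$, under (CQ) with $U_{ad}$ bounded | $o(K^{-r})$ in mean and a.s. | $O(2^{-K/(6\gamma)})$ on every path |

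The little-o statements hold for each fixed problem and are not uniform over problems. The only problem constant used by the method is $\alpha$.

Our second aim is to show that these rates are sharp (Theorem 2.12). The exponent $K/\gamma$ has the right order, a geometric rate is impossible if only a saddle point is assumed, and neither little-o rate can be replaced by a prescribed faster rate.

### 1.5. Organization

Section 2 contains the convergence analysis and the lower bounds. Section 3 treats large deviations for an elliptic control problem. Section 4 concludes.

## 2. Convergence analysis

### 2.1. Preliminaries

The following assumptions are in force throughout.

**Assumption 2.1.** The functional $f$ is $\alpha$-strongly convex with $\alpha\ge0$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.2.** The map $\nabla F$ is jointly measurable. For $u\in U_{ad}$, we have $\mathbb E\nabla F(u,\xi)=\nabla f(u)$ and $\mathbb E\|\nabla F(u,\xi)-\nabla f(u)\|^2\le\varrho^2$.

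**Assumption 2.3.** The solution set $\mathcal S$ of (1.1) is nonempty, $\Phi^*$ is finite, and the multiplier set
$$
\mathcal M=\{\lambda\in U:\ \Phi(u,z)-\langle\lambda,u-z\rangle\ge\Phi^*\ \text{ for all }u\in U_{ad},\ z\in U\}
$$
is nonempty.

Assumption 2.3 is automatic if $U_{ad}$ is bounded and (CQ) holds [3]. The sets $\mathcal S$ and $\mathcal M$ are closed and convex. Let $u^*$ and $\lambda^*$ be the projections of $u_0$ and $\lambda_0$ onto them, and put
$$
\mathcal G(u,z)=\Phi(u,z)-\Phi^*-\langle\lambda^*,u-z\rangle.
$$
On $U_{ad}\times U$ this functional has the minimum $0$ at $(u^*,u^*)$. Hence $\mathcal G(u,z)\ge\frac\alpha2\|u-u^*\|^2$ there.

The next two lemmas apply to either run. Let $\mathcal F_k$ be generated by all samples of the first $k$ iterations, and put $\zeta_k=G_k-\nabla f(w_k)$. Then
$$
\mathbb E[\zeta_k\mid\mathcal F_{k-1}]=0,\qquad \mathbb E[\|\zeta_k\|^2\mid\mathcal F_{k-1}]\le\varrho^2/m_k. \tag{2.1}
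$$
Each update is Lipschitz in its inputs, so all iterates are square integrable by induction. Define
$$
\mu_k=\hat\lambda_k-\rho_k(\hat v_k-s_k)=\lambda_k+\rho_k(v_k-\hat v_k).
$$
A bar denotes the weighted mean, as in $\bar\mu_K=A_K^{-1}\sum_{k=1}^Ka_k\mu_k$. In particular $u_K=\bar v_K$. With $c_k(y,y',p)=\|y-p\|^2-(1-\frac1k)\|y-y'\|^2$, we have
$$
k\big\|(1-\tfrac1k)y'+\tfrac1ky-p\big\|^2=(k-1)\|y'-p\|^2+c_k(y,y',p). \tag{2.2}
$$
The anchors enter the estimates through
$$
S_K(u)=\frac1{2\rho}\sum_{k=1}^Kc_k(\pi_k,\lambda_{k-1},\lambda^*)+\frac{\rho+\eta}2\begin{cases}\|u_0-u\|^2,&r=2,\\ \sum_{k=1}^Kc_k(\chi_k,v_{k-1},u),&r=1.\end{cases}
$$

**Lemma 2.4.** There is an integrable random variable $B\ge0$, bounded by a constant if $U_{ad}$ is bounded, such that for all $K\ge1$, $u\in U_{ad}$ and $z\in\operatorname{dom}g$,
$$
\begin{aligned}
&A_K\mathcal G(u_K,z_K)+\frac{\rho+\eta}2K^{2r-1}\|v_K-u\|^2+\frac K{2\rho}\|\lambda_K-\lambda^*\|^2\\
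&\qquad+A_K\big(\Phi^*-\Phi(u,z)+\langle\bar\mu_K,u-z\rangle\big)\\
&\le S_K(u)+B+\sum_{k=1}^K\Big(\frac k\eta\|\zeta_k\|^2+a_k\langle\zeta_k,u-\hat v_k\rangle\Big).
\end{aligned} \tag{2.3}
$$
Moreover,
$$
u_K-z_K=\frac1{\rho A_K}\Big(\sum_{k=1}^K\pi_k-K\lambda_K\Big). \tag{2.4}
$$

*Proof.* Put $\delta_k=v_k-\hat v_k$ and
$$
\ell_k(x)=f(w_k)+\langle\nabla f(w_k),x-w_k\rangle+\tfrac\alpha2\|x-w_k\|^2.
$$
Then $\ell_k\le f\le\ell_k+\frac L2\|\cdot-w_k\|^2$ and $u_k-w_k=a_k\delta_k/A_k$. Convexity of $\ell_k$ and $g$ gives
$$
\begin{aligned}
A_k\mathcal G(u_k,z_k)\le{}&A_{k-1}\mathcal G(u_{k-1},z_{k-1})+\frac{La_k^2}{2A_k}\|\delta_k\|^2\\
&+a_k\big(\ell_k(v_k)+g(s_k)-\Phi^*-\langle\lambda^*,v_k-s_k\rangle\big),
\end{aligned} \tag{2.5}
$$
where the first term on the right is absent for $k=1$. The optimality conditions of the two subproblems give
$$
\begin{aligned}
g(s_k)-g(z)&\le\langle\mu_k,z-s_k\rangle,\\
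\ell_k(v_k)-f(u)+\tfrac\alpha2\|v_k-u\|^2&\le\langle\zeta_k-\mu_k+(\rho_k+\eta_k)\delta_k,\,u-v_k\rangle.
\end{aligned}
$$
We add these and use the identities
$$
\begin{aligned}
2\langle\delta_k,u-v_k\rangle&=\|\hat v_k-u\|^2-\|v_k-u\|^2-\|\delta_k\|^2,\\
2\rho_k\langle\mu_k-\lambda^*,v_k-s_k\rangle&=\|\hat\lambda_k-\lambda^*\|^2-\|\lambda_k-\lambda^*\|^2+\rho_k^2\|\delta_k\|^2-\|\hat\lambda_k-\mu_k\|^2,
\end{aligned}
$$
together with $-\langle\zeta_k,\delta_k\rangle\le\|\zeta_k\|^2/\eta_k+\eta_k\|\delta_k\|^2/4$. The result is
$$
\begin{aligned}
&\ell_k(v_k)+g(s_k)-\langle\lambda^*,v_k-s_k\rangle-\Phi(u,z)+\langle\mu_k,u-z\rangle\\
&\le\frac{\rho_k+\eta_k}2\|\hat v_k-u\|^2-\frac{\rho_k+\eta_k+\alpha}2\|v_k-u\|^2+\frac{\|\hat\lambda_k-\lambda^*\|^2-\|\lambda_k-\lambda^*\|^2}{2\rho_k}\\
&\qquad+\langle\zeta_k,u-\hat v_k\rangle+\frac{\|\zeta_k\|^2}{\eta_k}-\frac{\eta_k}4\|\delta_k\|^2.
\end{aligned}
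$$
Insert this in (2.5) and sum over $k$, noting that $a_k/\rho_k=k/\rho$ and $a_k/\eta_k=k/\eta$. The dual terms telescope by (2.2), and so do the primal terms if $r=1$. If $r=2$, the primal terms telescope because, for $k\ge2$,
$$
(\rho+\eta)\big(k^3-(k-1)^3\big)\le7(\rho+\eta)(k-1)^2\le\alpha a_{k-1}.
$$
This proves (2.3) with
$$
B=\sum_{k\ge1}a_k\Big(\frac{La_k}{2A_k}-\frac{\eta_k}4\Big)_+\|\delta_k\|^2.
$$
Since $A_k\ge ka_k/3$ and $\eta_k\ge\eta$, the terms with $k\ge6L/\eta$ vanish. Hence $B$ has the stated properties. Finally, (2.4) follows by summing $\rho a_k(v_k-s_k)=(k-1)\lambda_{k-1}+\pi_k-k\lambda_k$. ∎

We measure the errors of the iterates and of the anchors by
$$
\begin{aligned}
e_k&=\frac{A_k}k\mathcal G(u_k,z_k)+\frac{\rho+\eta}2k^{2r-2}\|v_k-u^*\|^2+\frac1{2\rho}\|\lambda_k-\lambda^*\|^2,\\
\omega_k&=\frac{\rho+\eta}2\|\chi_k-u^*\|^2+\frac1{2\rho}\|\pi_k-\lambda^*\|^2
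\end{aligned}
$$
for $k\ge1$, and we set $e_0=\omega_1$. In the pilot run $\omega'_k=e_0$, and in the main run $\omega_k\le e'_{k-1}$. In both runs $S_K(u^*)\le\sum_{k\le K}\omega_k$. From (2.4) and $A_K\ge K^{r+1}/3$ we obtain
$$
K^r\mathcal G(u_K,z_K)\le3e_K,\qquad K^{2r}\|u_K-z_K\|^2\le\frac{36}\rho\Big(e_K+\frac1K\sum_{k=1}^K\omega_k\Big). \tag{2.6}
$$

**Lemma 2.5.** Assume (1.3). In both runs, $\sup_Ke_K$ is integrable and
$$
\limsup_{K\to\infty}\big(e_K-S_K(u^*)/K\big)\le0\quad\text{almost surely}.
$$

*Proof.* Put $H_k=k^{r-1}(u^*-\hat v_k)$. Taking $u=z=u^*$ in (2.3) gives
$$
e_K\le\frac{S_K(u^*)+B}K+\frac1K\sum_{k=1}^Kk\Big(\frac{\|\zeta_k\|^2}\eta+\langle\zeta_k,H_k\rangle\Big). \tag{2.7}
$$
Let $W_k=\max\{1,e_0,\dots,e_{k-1},\omega_1,\dots,\omega_k\}$ and $c=\sqrt{8/(\rho+\eta)}$. By the definition of $\hat v_k$, the $\mathcal F_{k-1}$-measurable vector $h_k=H_k/(c\sqrt{W_k})$ has norm at most one. Set
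$$
Y=\sup_n\Big|\sum_{k\le n}\langle\zeta_k,h_k\rangle\Big|,\qquad Z=\sum_{k\ge1}\|\zeta_k\|^2,\qquad \Omega=\sup_k\omega_k.
$$
By (1.3) and (2.1), $Z$ is integrable and the martingale in $Y$ is bounded in $L^2$. This martingale therefore converges almost surely, and $\mathbb EY^2<\infty$ by Doob's inequality.

The weights $k\sqrt{W_k}$ are nondecreasing, so summation by parts in (2.7) gives
$$
e_K\le\Omega+B+Z/\eta+2cY\sqrt{W_K}.
$$
Consequently $W_{K+1}\le1+\Omega+B+Z/\eta+2cY\sqrt{W_{K+1}}$, and Young's inequality yields
$$
\sup_Ke_K\le\sup_KW_K\le2(1+\Omega+B+Z/\eta)+4c^2Y^2. \tag{2.8}
$$
In the pilot run $\Omega$ is constant, so the right side is integrable. In the main run $\Omega\le\sup_ke'_k$, so it is integrable again.

Almost surely $\sqrt{W_k}$ is monotone and bounded. By Abel's test, $\sum_k\langle\zeta_k,H_k\rangle$ converges. Kronecker's lemma now shows that the last term of (2.7) tends to zero. ∎

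**Lemma 2.6.** Let $(y_k)_{k\ge0}$ be bounded in $U$, and suppose that all weak cluster points of $(\bar y_K)$ lie in a closed convex set $C$. If $y^*$ is the projection of $y_0$ onto $C$, then
$$
\limsup_{K\to\infty}\frac1K\sum_{k=1}^Kc_k(y_0,y_{k-1},y^*)\le0.
$$

*Proof.* The numbers $\beta_k=\langle y_0-y^*,y_k-y^*\rangle$ are bounded. The variational inequality of the projection gives $\limsup_K\bar\beta_K\le0$. Thus, for each $\varepsilon>0$, the partial sums of $a_k(\beta_k-\varepsilon)$ are bounded above. Summation by parts with the decreasing weights $1/a_k$ shows that the partial sums of $\beta_k-\varepsilon$ are also bounded above. Hence $\limsup_KK^{-1}\sum_{k\le K}\beta_k\le0$. The claim follows from
$$
c_k(y_0,y_{k-1},y^*)\le\tfrac1k\|y_0-y^*\|^2+2(1-\tfrac1k)\beta_{k-1}=2\beta_{k-1}+O(1/k).\qquad∎
$$

### 2.2. Feasibility restoration

For $\gamma\ge1$ and $\Gamma\ge0$, call the problem *$(\gamma,\Gamma)$-regular* if for every $z\in\operatorname{dom}g$ there is $x\in U_{ad}$ with
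$$
\|x-z\|\le\gamma\,d(z),\qquad g(x)\le g(z)+\Gamma\,d(z). \tag{2.9}
$$
The point $x$ is used only in the analysis. The next lemma is a version of Robinson's error bound.

**Lemma 2.7.** If $U_{ad}$ is bounded and (CQ) holds, then the problem is $(\gamma,\Gamma)$-regular for some $\gamma$ and $\Gamma$.

*Proof.* We use the Robinson–Ursescu theorem [20]. It states that if a multifunction $\mathcal T$ between Banach spaces has a closed convex graph, $0\in\mathcal T(\bar x)$, and $0$ is in the algebraic interior of its range, then $\mathcal T$ maps the unit ball around $\bar x$ onto a neighborhood of $0$.

Let $V$ be the subspace in (CQ). Define $\mathcal T:U\times\mathbb R\rightrightarrows V$ by $\mathcal T(z,\tau)=U_{ad}-z$ if $g(z)\le\tau$, and $\mathcal T(z,\tau)=\emptyset$ otherwise. The theorem, with $\bar x=(u^*,g(u^*))$, gives $b>0$ such that each vector of $V$ of norm $b$ equals $u'-z'$ for some $u'\in U_{ad}$ and some $z'$ with $g(z')\le g(u^*)+1$.

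Let $z\in\operatorname{dom}g$ and $d=d(z)$. If $d=0$, take $x=z$. Otherwise choose $u',z'$ as above with $u'-z'=-b(Pz-z)/d$. With $\tau=d/(b+d)$,
$$
x:=(1-\tau)Pz+\tau u'=(1-\tau)z+\tau z'\in U_{ad},
$$
and $\|x-z\|\le(1+\operatorname{diam}(U_{ad})/b)\,d$. Since $g$ has a continuous affine minorant and $U_{ad}$ is bounded, there is $\Gamma\ge0$, independent of $z$, with $g(u^*)+1-g(z)\le\Gamma(b+d)$. Therefore $g(x)-g(z)\le\tau(g(z')-g(z))\le\Gamma d$. ∎

For a bounded $U_{ad}$ and a $(\gamma,\Gamma)$-regular problem, put $R=\operatorname{diam}U_{ad}$, $M=\sup_{U_{ad}}\|\nabla f\|$, and
$$
\begin{gathered}
\Lambda=\Gamma+(\gamma+1)M,\qquad \bar n=6\gamma+2\Gamma,\qquad C_0=2\Lambda^2+(2+25M^2)\bar n^2,\\
C_1=2^{2+5\Gamma/(6\gamma)}\big(R^2+2MR+C_0\big)^{1/2}.
\end{gathered}
$$

**Proposition 2.8.** Let $U_{ad}$ be bounded and the problem $(\gamma,\Gamma)$-regular. For every input $(u,z)$, with $\delta=\|u-z\|$, and every budget $K$, the output of Algorithm 2 satisfies
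$$
|\Phi(\tilde u,\tilde z)-\Phi^*|\le4|\Phi(u,z)-\Phi^*|+2(C_0+1)\delta+2\delta^2, \tag{2.10}
$$
$$
\|\tilde u-\tilde z\|\le C_1\,2^{-K/(6\gamma)}. \tag{2.11}
$$

*Proof.* We may assume $\delta>0$. Comparing with the feasible point in (2.9), we have for all $u'\in U_{ad}$, $z'\in\operatorname{dom}g$ and $t>0$,
$$
\Phi(u',z')-\Phi^*\ge-\Lambda\|u'-z'\|\ge-\Lambda^2t-\frac{\|u'-z'\|^2}{4t}. \tag{2.12}
$$

*Step 1: the inner iteration.* Fix a stage and write $t=t_j$. The gradient of $d^2/(2t)$ is $(I-P)/t$, which is $1/t$-Lipschitz. So $x_n$ is a proximal gradient step for $\Psi_t$ from $y_n$, and [4, Lemma 2.3] gives
$$
2t\big(\Psi_t(x_n)-\Psi_t(y)\big)\le\|y_n-y\|^2-\|x_n-y\|^2\qquad(y\in\operatorname{dom}g).
$$
For any $x\in\operatorname{dom}g$, take $y=(1-\theta_n^{-1})x_{n-1}+\theta_n^{-1}x$. Use convexity, multiply by $\theta_n^2$, and sum. Since $\theta_n^2-\theta_n=\theta_{n-1}^2$, this yields
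$$
2t\theta_n^2\big(\Psi_t(x_n)-\Psi_t(x)\big)+\|p_n-x\|^2\le\|z^{j-1}-x\|^2. \tag{2.13}
$$

*Step 2: the length of a stage.* Let $d=d(z^{j-1})$, and let $x$ be the point that (2.9) associates with $z^{j-1}$. If $n+1\ge6\gamma$, then (2.13) gives
$$
\begin{aligned}
\Psi_{t_j}(x_n)&\le g(x)+\frac{2\gamma^2d^2}{t_j(n+1)^2}\le g(z^{j-1})+\Gamma d+\frac{d^2}{4t_{j-1}}\\
&\le\Psi_{t_{j-1}}(z^{j-1})+\Gamma^2t_{j-1}.
\end{aligned}
$$
Here $\Gamma^2t_{j-1}=(2\Gamma2^{-j/2})^2\,2^{-j}t_0$. So (1.5) holds at the latest for $n=\lfloor6\gamma+2\Gamma2^{-j/2}\rfloor$. Every stage thus has at most $\bar n$ steps, and the first $j$ stages have at most $6\gamma j+5\Gamma$ steps together. As stage $J+1$ is not completed,
$$
J+1\ge(K-5\Gamma)/(6\gamma). \tag{2.14}
$$

*Step 3: bounds on the penalized values.* Put
$$
\Delta=\min_{z'\in U}\Big\{\Phi(u,z')+\frac{\|u-z'\|^2}{2t_0}\Big\}-\Phi^*,\qquad E=\Phi^*-f(u)+\Delta+\bar n^2t_0.
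$$
The minimum is attained at $z^0$. Since $d(z^0)\le\|u-z^0\|$, summing (1.5) gives
$$
\Psi_{t_j}(z^j)\le E\qquad(0\le j\le J). \tag{2.15}
$$
Let $\sigma$ be the largest value of $\|x-u\|$, as $x$ ranges over $z^0$ and the iterates $x_n$ of the completed stages. Set
$$
W=\Delta+(\Lambda^2+\bar n^2)t_0+M\sigma.
$$
Each such $x$ satisfies $f(Px)\le f(u)+M\sigma$. Hence (2.12), applied to $(Px,x)$, gives
$$
\Psi_t(x)\ge E-W+\frac{d(x)^2}{4t}\qquad(0<t\le t_0). \tag{2.16}
$$
From (2.15) and (2.16), and from (2.12) applied to $(u,z^0)$, we get
$$
d(z^j)^2\le4t_jW\quad(0\le j\le J),\qquad\|u-z^0\|^2\le4t_0W. \tag{2.17}
$$

*Step 4: the total displacement.* For $1\le j\le J$,
$$
\Psi_{t_j}(z^{j-1})=\Psi_{t_{j-1}}(z^{j-1})+\frac{3d(z^{j-1})^2}{2t_{j-1}}\le E+6W.
$$
Take $x=z^{j-1}$ in (2.13) and use (2.16). This gives $\|p_n-z^{j-1}\|^2\le14\bar n^2t_jW$ throughout stage $j$. Each $x_n$ is a convex combination of $p_1,\dots,p_n$, so it obeys the same bound. Summing over the stages,
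$$
\sigma\le(2+\sqrt{14}\,\bar n)\sqrt{t_0W}\le5\bar n\sqrt{t_0W}.
$$
Thus $M\sigma\le\frac12W+\frac{25}2M^2\bar n^2t_0$, and the definition of $W$ gives
$$
W\le\overline W:=2\Delta+C_0t_0.
$$

*Step 5: conclusion.* By (2.15),
$$
\Phi(\tilde u,\tilde z)-\Phi^*\le f(u)+M\sigma+E-\Phi^*\le\overline W.
$$
The first inequality in (2.12) gives $\Delta\ge-\Lambda^2t_0/2$, so $\Lambda^2t_0\le\overline W$. Together with (2.17), it also gives
$$
\Phi(\tilde u,\tilde z)-\Phi^*\ge-2\Lambda\big(t_0\overline W\big)^{1/2}\ge-2\overline W.
$$
Choosing $z'=z$ in the definition of $\Delta$ shows that $\Delta\le\Phi(u,z)-\Phi^*+(\delta+\delta^2)/2$. This proves (2.10).

Choosing $z'=u^*$ shows that $\Delta\le MR+R^2/(2t_0)$. As $t_0\le1$, it follows that $t_0\overline W\le R^2+2MR+C_0$, whatever the input. By (2.17), $\|\tilde u-\tilde z\|\le2^{1-J}(t_0\overline W)^{1/2}$. Now (2.14) gives (2.11). ∎

### 2.3. Strongly convex case

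We can now prove the main result, which strengthens [8, Theorem 2.7].

**Theorem 2.9.** Let $\alpha>0$, and let Assumptions 2.1–2.3 and (1.3) hold.

(a) For the main run, $K^2|\Phi(u_K,z_K)-\Phi^*|\to0$ almost surely and in $L^1$. Moreover,
$$
K^2\|u_K-z_K\|\to0,\qquad K\|u_K-u^*\|\to0,\qquad\|\lambda_K-\lambda^*\|\to0
$$
almost surely and in $L^2$.

(b) Suppose that $U_{ad}$ is bounded and that (CQ) holds, or more generally that the problem is regular. Let $\gamma,\Gamma$ be any constants for which (2.9) holds. Then
$$
K^2|\Phi(\tilde u_K,\tilde z_K)-\Phi^*|\to0
$$
almost surely and in $L^1$. For every $K$ and every realization of the samples,
$$
\|\tilde u_K-\tilde z_K\|\le C_1\,2^{-K/(6\gamma)}.
$$

*Proof.* We start with the pilot run and omit the primes. Fix a sample path on which $B$, $Z$ and $\sup_ke_k$ are finite and the limit relation of Lemma 2.5 holds. Then $\zeta_k\to0$, the sequence $\lambda_k$ is bounded, and $\|v_k-u^*\|=O(1/k)$.

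Fix $u\in U_{ad}$ and $z\in\operatorname{dom}g$. Since $S_K(u)$ is at most a constant times $K$, the right side of (2.3) is bounded above by $o(A_K)$. Dropping the first three terms on the left, we obtain
$$
\liminf_{K\to\infty}\big(\Phi(u,z)-\langle\bar\mu_K,u-z\rangle\big)\ge\Phi^*. \tag{2.18}
$$
Summation by parts gives
$$
\begin{aligned}
\frac{A_K}\rho(\bar\mu_K-\bar\lambda_K)&=\sum_{k=1}^Kk^3(v_k-v_{k-1})\\
&=K^3(v_K-u^*)-\sum_{k=1}^K\big(k^3-(k-1)^3\big)(v_{k-1}-u^*)=O(K^2).
\end{aligned}
$$
So $\bar\mu_K-\bar\lambda_K\to0$. By (2.18), every weak cluster point of $\bar\lambda_K$ belongs to $\mathcal M$. Lemma 2.6 now gives $\limsup_KS_K(u^*)/K\le0$, and Lemma 2.5 gives $e'_K\to0$ almost surely.

In the main run $\omega_k\le e'_{k-1}\to0$, so $S_K(u^*)/K\le K^{-1}\sum_{k\le K}\omega_k\to0$. Lemma 2.5 yields $e_K\to0$ almost surely. Both $e_K$ and $K^{-1}\sum_{k\le K}\omega_k$ are dominated by integrable variables, so they also tend to zero in $L^1$. Part (a) follows from (2.6), the definition of $e_K$, and the inequalities
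$$
|\Phi(u_K,z_K)-\Phi^*|\le\mathcal G(u_K,z_K)+\|\lambda^*\|\|u_K-z_K\|,\qquad\tfrac\alpha2\|u_K-u^*\|^2\le\mathcal G(u_K,z_K).
$$
Part (b) follows from (a), Lemma 2.7 and Proposition 2.8. ∎

### 2.4. General convex case

For $\alpha=0$, the primal anchor takes over the role of strong convexity.

**Theorem 2.10.** Let $\alpha=0$, let $\rho,\eta>0$ be arbitrary, and let Assumptions 2.1–2.3 and (1.3) hold.

(a) For the main run, $K|\Phi(u_K,z_K)-\Phi^*|\to0$ almost surely and in $L^1$. Moreover,
$$
K\|u_K-z_K\|\to0,\qquad\|u_K-u^*\|\to0,\qquad\|\lambda_K-\lambda^*\|\to0
$$
almost surely and in $L^2$.

(b) Under the additional hypotheses of Theorem 2.9(b), $K|\Phi(\tilde u_K,\tilde z_K)-\Phi^*|\to0$ almost surely and in $L^1$. For every $K$ and every realization, $\|\tilde u_K-\tilde z_K\|\le C_12^{-K/(6\gamma)}$.

*Proof.* Consider the pilot run on a sample path chosen as before. The sequences $v_k$ and $\lambda_k$ are bounded, and (2.18) follows from (2.3) by the same argument. This time
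$$
\frac{A_K}\rho(\bar\mu_K-\bar\lambda_K)=\sum_{k=1}^K\big(kv_k-(k-1)v_{k-1}-u_0\big)=K(v_K-u_0)=o(A_K).
$$
Hence the weak cluster points of $\bar\lambda_K$ lie in $\mathcal M$.

By (2.6), $u_K-z_K\to0$ and $\Phi(u_K,z_K)\to\Phi^*$. Since $f$ and $g$ are weakly lower semicontinuous and $U_{ad}$ is weakly closed, the weak cluster points of $u_K=\bar v_K$ lie in $\mathcal S$. Lemma 2.6 therefore applies to both sums in $S_K(u^*)$, and Lemma 2.5 gives $e'_K\to0$.

As in the preceding proof, $e_K$ and $K^{-1}\sum_{k\le K}\omega_k$ then tend to zero in the main run, almost surely and in $L^1$. The rates follow from (2.6). The convergence of $v_K$, and hence of $u_K=\bar v_K$, and that of $\lambda_K$ follow from the definition of $e_K$. Lemma 2.7 and Proposition 2.8 give (b). ∎

**Remark 2.11.** One may also take $m_k=k$, which violates (1.3). Taking expectations in (2.7), first for the pilot run and then for the main run, still gives $\sup_K\mathbb Ee_K<\infty$. Under the hypotheses of part (b), we can then combine (2.6) with Proposition 2.8, choosing the restoration budget separately. An expected functional error $\varepsilon$ and a sure feasibility violation $\delta$ are reached with
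$$
O(\varepsilon^{-2/r})\ \text{ samples}\qquad\text{and}\qquad O\big(\varepsilon^{-1/r}+\gamma\ln(1/\delta)\big)\ \text{ proximal steps}.
$$
The number of samples does not depend on $\delta$.

### 2.5. Lower bounds

Let $U$ be infinite-dimensional and $f=\frac\alpha2\|\cdot\|^2$, with no noise. We consider arbitrary deterministic methods that know $f$ and learn about $g$ and $U_{ad}$ by queries. The $K$th query $(y_K,t_K)$ returns $Py_K$, $\operatorname{prox}_{t_Kg}(y_K)$ and $g(y_K)$. The method then outputs a pair $(u_K,z_K)\in U_{ad}\times\operatorname{dom}g$. The proof below adapts the chain and resisting-oracle constructions of [16, 24].

**Theorem 2.12.** Fix such a method, a number $\gamma\ge4$, and a positive sequence $\varepsilon_K\to0$. Each of the following occurs for some problem with bounded $U_{ad}$.

(a) The problem satisfies (CQ), is $(\gamma,0)$-regular, and $\|u_K-z_K\|\ge\gamma^{-1}2^{-4K/\gamma}$ for all $K\ge1$.

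(b) The problem satisfies (CQ), and
$$
\limsup_{K\to\infty}\ \varepsilon_K^{-1}K^r\big(|\Phi(u_K,z_K)-\Phi^*|+\|u_K-z_K\|\big)=\infty.
$$

(c) The problem satisfies Assumption 2.3, and $\limsup_K\varepsilon_K^{-1}K^r\|u_K-z_K\|=\infty$.

*Proof.* *The blocks.* Take finitely or countably many numbers $\gamma_j\ge4$ and $R_j>0$ with $\sum_jR_j^2\le1$. Put $q_j=1-2/\gamma_j$, so that $q_j\ge2^{-4/\gamma_j}$. On $\ell^2$ define $(T_jx)_i=x_i-q_jx_{i-1}$, with $x_0=0$. Let
$$
X_j=\{x:(T_jx)_i=0\text{ for even }i\},\qquad N_j=\{x:(T_jx)_i=0\text{ for odd }i\},
$$
and $u_j^*=R_j(1-q_j^2)^{1/2}(1,q_j,q_j^2,\dots)\in X_j$. For $a\in X_j$ and $b\in N_j$, the vectors $T_ja$ and $T_jb$ are orthogonal. Since $(1-q_j)\|x\|\le\|T_jx\|\le2\|x\|$, it follows that
$$
\max\{\|a\|,\|b\|\}\le\gamma_j\|a-b\|. \tag{2.19}
$$
The equations of $X_j$ couple the coordinates $(1,2),(3,4),\dots$. Those of $u_j^*+N_j$ fix the first coordinate and couple $(2,3),(4,5),\dots$ homogeneously. Hence both projections map a vector supported on the first $K-1$ coordinates to one supported on the first $K$.

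*The embedding.* Choose mutually orthogonal infinite-dimensional closed subspaces $U_j\subset U$. Embed block $j$ in $U_j$ through an orthonormal sequence $(\phi_{j,i})_{i\ge1}$. Put
$$
X=\bigoplus_jX_j,\quad N=\bigoplus_jN_j,\quad u^*=\sum_ju_j^*,\quad V=u^*+N,\quad U_{ad}=\{u\in X:\|u\|\le2\}.
$$
By (2.19), $U_{ad}\cap V=\{u^*\}$. The functional $g$ will be the indicator of $V$ or a multiple of $\operatorname{dist}(\cdot,V)$. In either case, the answer to a query is determined by the query and by the projections of $y_K$ onto $X$ and $V$.

We choose the embedding while the method runs. After the $K$th query is made, choose for each $j$ a unit vector $\phi_{j,K}\in U_j$ orthogonal to the earlier $\phi_{j,i}$, to $y_1,\dots,y_K$, and to $u_1,\dots,u_{K-1}$. By the support property, the $K$th answer depends only on the $\phi_{j,i}$ with $i\le K$. All answers are therefore consistent with one fixed problem.

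The output $u_K$ is orthogonal to every $\phi_{j,i}$ with $i>K$. So the $j$th block of $u_K-u^*$ has norm at least $R_jq_j^K$, and (2.19) gives
$$
\operatorname{dist}(u_K,V)\ge R_j\gamma_j^{-1}2^{-4K/\gamma_j}\qquad\text{for all }j,K. \tag{2.20}
$$

*Part (a).* Use one block, with $\gamma_1=\gamma$ and $R_1=1$, and let $g$ be the indicator of $V$. By (2.19), condition (2.9) holds with $x=u^*$ and $\Gamma=0$. Also $\operatorname{cone}(U_{ad}-V)=X+N$, which is closed by (2.19). The estimate follows from (2.20).

*Part (b).* Choose increasing integers $\gamma_j\ge4$ with $\varepsilon_{\gamma_j}\le4^{-j}$, and put $R_j=2^{-j}\gamma_j^{1-r}$. At $K=\gamma_j$, (2.20) gives
$$
\varepsilon_K^{-1}K^r\operatorname{dist}(u_K,V)\ge2^{j-4}. \tag{2.21}
$$
For $u\in U_{ad}$ and $z\in V$ we have
$$
f(u)-f(u^*)\ge\alpha\langle u^*,u-u^*\rangle\ge-\alpha\|u-z\|.
$$
This is trivial if $\alpha=0$. If $\alpha>0$, it follows from (2.19) and $\sum_jR_j^2\gamma_j^2\le1$.

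Take $g=(\alpha+1)\operatorname{dist}(\cdot,V)$. It is finite everywhere, so (CQ) holds. The preceding inequality shows that $u^*$ is optimal and that
$$
\Phi(u_K,z_K)-\Phi^*+(\alpha+1)\|u_K-z_K\|\ge\Phi(u_K,u_K)-\Phi^*\ge\operatorname{dist}(u_K,V).
$$
Now apply (2.21).

*Part (c).* Use the same $\gamma_j$ and $R_j$, but let $g$ be the indicator of $V$. For the resulting set $V$, the problem with $(\alpha+1)\operatorname{dist}(\cdot,V)$ in place of $g$ satisfies (CQ), so it has a multiplier. It has the same optimal value and a smaller objective, so this multiplier belongs to $\mathcal M$. Finally, $\|u_K-z_K\|\ge\operatorname{dist}(u_K,V)$, and (2.21) applies. ∎

Our method uses $O(K)$ queries to produce $(\tilde u_K,\tilde z_K)$. So (a) matches the exponent in Theorems 2.9(b) and 2.10(b) up to an absolute factor.

## 3. Application to PDE-constrained optimization under uncertainty

When the gradient noise is bounded, (2.8) also controls a single run with high probability.

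### 3.1. Elliptic optimal control problem

Let $D$ be a bounded Lipschitz domain, let $U=L^2(D)$, and let $U_{ad}=\{u:u_{\min}\le u\le u_{\max}\}$ with finite constant bounds. The state $y(u,\xi)\in H_0^1(D)$ solves $-\nabla\cdot(a(\cdot,\xi)\nabla y)=u$, where the random coefficient $a$ lies between two positive constants. We take
$$
F(u,\xi)=\tfrac12\|y(u,\xi)-y_d\|^2+\tfrac\alpha2\|u\|^2,\qquad g(u)=\begin{cases}\beta\|u\|_{L^1(D)},&\mathcal Bu=b,\\+\infty,&\text{otherwise}.\end{cases}
$$
Here $\beta\ge0$, the operator $\mathcal B:U\to\mathbb R^n$ is bounded and linear, and $b$ lies in the relative interior of $\mathcal B(U_{ad})$. The equality can prescribe, for example, moments of the control. The model of [8] is the case $\mathcal B=0$, $b=0$. In that case $g$ is Lipschitz, and the gain below lies in the functional error.

The cone generated by $U_{ad}-\operatorname{dom}g$ is the preimage under $\mathcal B$ of the subspace $\operatorname{cone}(\mathcal B(U_{ad})-b)$. So (CQ) holds. It is shown in [8, Section 3.1] that Assumptions 2.1 and 2.2 hold, and that there is a constant $Q$ with
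$$
\|\nabla F(u,\xi)-\nabla f(u)\|\le2Q\qquad(u\in U_{ad}). \tag{3.1}
$$

**Theorem 3.1.** Assume (1.3). There is a constant $C$, depending only on the problem and the parameters of the method, such that for every $p\in(0,1)$,
$$
\operatorname{Prob}\Big\{|\Phi(\tilde u_K,\tilde z_K)-\Phi^*|\le\frac{C\ln(8/p)}{K^r}\ \text{ for all }K\ge1\Big\}\ge1-p.
$$
The bound $\|\tilde u_K-\tilde z_K\|\le C_12^{-K/(6\gamma)}$ holds for every realization.

*Proof.* We use Pinelis' inequality [19, Theorem 3.5]. If a martingale $(X_n)$ in a separable Hilbert space starts at zero, and its increments are bounded by constants whose squares sum to at most $s^2$, then
$$
\operatorname{Prob}\{\sup_n\|X_n\|\ge\tau\}\le2e^{-\tau^2/(2s^2)}.
$$
Reveal the samples one at a time. Apply the inequality to the scalar martingale that defines $Y$ in the proof of Lemma 2.5, and to the $\ell^2(U)$-valued martingale that builds up $(\zeta_1,\zeta_2,\dots)$. By (3.1), each sample of iteration $k$ contributes an increment of norm at most $2Q/m_k$. We can therefore take $s^2=4Q^2\sum_k1/m_k$.

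A union bound shows that, with probability at least $1-p$, both $Y^2$ and $Z$ are at most $2s^2\ln(8/p)$ in both runs. The variable $B$ is bounded because $U_{ad}$ is. On this event, (2.8) bounds first $\sup_ke'_k$, and then $\sup_ke_k$, by a constant times $\ln(8/p)$. The claims follow from (2.6) and Proposition 2.8. ∎

For $\alpha>0$ and a failure probability that is polynomially small in $K$, this gives a functional error $O(\ln K/K^2)$. The corresponding bound in [8, Section 3.1] is $O(\sqrt{\ln K}/K)$ for both errors.

## 4. Conclusions

For problem (1.1) with a bounded admissible set and the standard constraint qualification, the feasibility violation can be made to decay geometrically on every sample path. The functional error is then still $o(1/K^2)$ in the strongly convex case and $o(1/K)$ in the general convex case. If only a saddle point is assumed, both errors have these little-o rates. The lower bounds show that each statement is sharp for deterministic methods with separate access to $g$ and $U_{ad}$. The best absolute constant in the geometric exponent remains open, and the numerical performance of the method has not been tested here.
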